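# Relative arbitrage problem without eigenvalue upper bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lai, Shkolnikov and Soner study the relative arbitrage problem under a lower bound on the $(n-k)$-th largest eigenvalue of the instantaneous covariation matrix. They reduce it to keeping a martingale in a compact set $K\subset\mathbb R^n$ for as long as possible, after convexifying the constraint and capping all eigenvalues at a level $L$. We remove both modifications. The value function is a viscosity solution of the associated equation on every compact $K$. Under their geometric condition on $K$, its upper semicontinuous envelope is the unique upper semicontinuous solution, and on convex bodies no envelope is needed. We then settle their conjecture that the value function of a convex set does not depend on $L$. On convex bodies the cap changes the value by at most the factor $\min(k,n-k)$, and this factor is sharp. The conjecture thus holds for $k\in\{1,n-1\}$ and fails for every other $k$, although our counterexample is not the probability simplex.

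## 1. Introduction

A relative arbitrage, in the sense of Fernholz [Fer02], is a self-financing strategy with nonnegative wealth that does at least as well as the market at a given time, and strictly better with positive probability. Enough volatility produces such strategies over long time horizons, but not necessarily over short ones [FKR18]. The *relative arbitrage problem* asks for the threshold $T^*$ beyond which they exist in all sufficiently volatile markets.

Larsson and Ruf [LR21, LR24] characterized $T^*$ under a lower bound on the trace of the covariation of the market weights. They expressed it through the exit time of a controlled martingale from the probability simplex, and identified the value function with the arrival time of the minimum curvature flow. Lai, Shkolnikov and Soner [LSS25] replaced the trace by an ordered eigenvalue, in order to describe markets with many factors. Their control problem is the subject of this paper.

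Fix $n\ge2$ and $k\in\{1,\dots,n-1\}$, and put
$$m:=n-k,\qquad \gamma:=\min(k,n-k).$$
Write $\lambda_{(1)}(a)\ge\dots\ge\lambda_{(n)}(a)$ for the eigenvalues of a symmetric matrix $a$, and $\Pi_j(a)$ for the sum of the $j$ smallest ones. For $L\in[1,\infty]$, let
$$
\begin{aligned}
\mathcal B_L&:=\{a\succeq0:\ \lambda_{(m)}(a)\ge1,\ \lambda_{(1)}(a)\le L\},\\
\mathcal A_L&:=\{a\succeq0:\ \Pi_j(a)\ge j-k\text{ for }k<j\le n,\ \lambda_{(1)}(a)\le L\}\supset\mathcal B_L .
\end{aligned}
$$
Given a set $S$ of matrices, $\mathcal P_x(S)$ denotes the set of laws on $C([0,\infty),\mathbb R^n)$ under which the coordinate process $X$ is a local martingale started at $x$, and $\langle X\rangle$ is absolutely continuous with density in $S$. For compact $K\subset\mathbb R^n$ and $\tau_K:=\inf\{t\ge0:X(t)\notin K\}$, define
$$
v_L(x):=\sup_{\mathrm P\in\mathcal P_x(\mathcal A_L)}\mathrm P\text{-ess inf }\tau_K,\qquad
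\underline v_L(x):=\sup_{\mathrm P\in\mathcal P_x(\mathcal B_L)}\mathrm P\text{-ess inf }\tau_K .
$$
We write $v_{L,K}$ and $\underline v_{L,K}$ when the domain varies. The associated equation is
$$
F_L(\nabla v,\nabla^2v)=1,\qquad F_L(p,M):=\inf\Big\{-\tfrac12\operatorname{tr}(aM):\ a\in\mathcal B_L,\ ap=0\Big\}. \tag{1.1}
$$

The eigenvalue lower bound on its own corresponds to $\underline v_\infty$. To have a compact set of laws, [LSS25] works instead with $v_L$ for finite $L$. Theorem 1.1 there states that this function is an upper semicontinuous viscosity solution of (1.1) with zero boundary condition. It also gives uniqueness under the following condition.

**(T)** There are maps $T_\iota$, $\iota\in(1,2]$, each composed of a rotation, a dilation and a translation, such that $K\subset\operatorname{int}T_\iota(K)$ and $T_\iota$ tends to the identity as $\iota\downarrow1$.

Our first result extends this characterization to $L=\infty$ and to the nonconvex constraint. Upper and lower stars denote semicontinuous envelopes. A *convex body* is a compact convex set with nonempty interior; it always satisfies (T).

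**Theorem 1.1.** *Let $L\in[1,\infty]$ and let $K\subset\mathbb R^n$ be compact.*

*(a) Both $v_L$ and $\underline v_L$ are viscosity solutions of (1.1) on $K$ with zero boundary condition (see Definition 3.1).*

*(b) Under (T), $v_L^*=\underline v_L^*$, and this function is the unique upper semicontinuous such solution.*

*(c) If $K$ is a convex body, then $\underline v_L=v_L=v_L^*$ on $K$. Moreover, $v_\infty$ is quasi-concave, and for each $x\in K$ one has $0\le v_\infty(x)-v_L(x)=O(L^{-1/2})$ as $L\to\infty$.*

It is conjectured in [LSS25, Remark 1.1(d)] that $v_L$ does not depend on $L$, at least for convex $K$. Our second result determines how far this is true.

**Theorem 1.2.** *(a) For every convex body $K\subset\mathbb R^n$ and every $L\in[1,\infty]$,*
$$v_1\le v_L\le\min(k,n-k)\,v_1\quad\text{on }K. \tag{1.2}$$
*In particular, $v_L$ does not depend on $L$ if $k\in\{1,n-1\}$.*

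*(b) Let $2\le k\le n-2$. There are a convex body $K\subset\mathbb R^n$ and points $x_h\in\operatorname{int}K$, $h\in(0,1)$, such that, as $h\downarrow0$,*
$$
v_L(x_h)=h+\tfrac23c_\gamma\sqrt L\,h^{3/2}+O(h^2)\quad\text{for each }L\in[1,\infty),\qquad v_\infty(x_h)=\gamma h+o(h). \tag{1.3}
$$
*Here $c_\gamma>0$ is the expected maximum of $\gamma$ independent standard normal variables. Hence the functions $v_L$, $L\in[1,\infty]$, are pairwise distinct on this body, and the constant in (1.2) is optimal.*

**Remark 1.1.** (a) For a market with $n+1$ assets, the horizon $T^*$ of [LSS25] is the value of $v_L$ at the initial market weights, with $K$ an isometric copy of the probability simplex. Thus $T^*$ does not depend on $L$ when $k\in\{1,n-1\}$, which covers all cases with three or four assets. For other $k$ we obtain (1.2) and the rate $L^{-1/2}$. We do not decide whether $v_L$ depends on $L$ for this particular body.

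(b) Without convexity, $v_L$ is independent of $L$ if $k=n-1$. For every other $k$, the ratio $v_\infty/v_1$ has no bound that is uniform in $K$ (see Remark 6.1).

(c) For $L=1$, (1.1) is the arrival time equation of the Ambrosio–Soner flow [AS96], and $L$ enters only where the superlevel sets fail to be convex. Theorem 1.2 is therefore tied to the preservation of convexity. That property is known for the mean curvature flow, where $k=1$ [Hui84], and for the minimum curvature flow, where $k=n-1$ [LR24, Theorem 1.5]. Andrews, McCoy and Zheng [AMZ13, Theorem 3] showed that it can fail for other curvature flows. Their result concerns smooth, strictly monotone speeds and does not apply here, but its mechanism suggested our example.

(d) The operator $F_\infty$ equals $-\infty$ unless $M\preceq0$ on $p^\perp$. The latter is the quasi-concavity condition studied, with the opposite sign, by Barron, Goebel and Jensen [BGJ13].

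Section 2 collects properties of the constraint sets and the dynamic programming inequalities. Sections 3, 4 and 5 prove parts (a), (b) and (c) of Theorem 1.1, respectively. Theorem 1.2 is proved in Section 6.

## 2. Properties of the value functions

We begin with the sets $\mathcal A_L$. The second part of the next lemma is the source of the factor $k$ in (1.2).

**Lemma 2.1.** *(a) A matrix $a\succeq0$ lies in $\mathcal A_\infty$ if and only if $\sum_i\min(\lambda_{(i)}(a),1)\ge m$, and also if and only if $a\succeq b$ for some $b$ with $0\preceq b\preceq I$ and $\operatorname{tr}b=m$. In particular, $\mathcal A_L$ is closed and convex, and*
$$\operatorname{tr}(aN)\ge\Pi_m(N),\qquad a\in\mathcal A_\infty,\ N\succeq0. \tag{2.1}$$

*(b) If $a\in\mathcal A_L$, then $a^{1/2}\in\mathcal A_L$. If $\sigma\in\mathcal A_\infty$ is singular, then $k\sigma^2\in\mathcal A_\infty$.*

**Proof.** (a) The first equivalence follows from $\sum_i\min(\lambda_{(i)}(a),1)=\min_{0\le j\le n}(\Pi_j(a)+n-j)$. If this sum is at least $m$, we obtain $b$ by truncating the eigenvalues of $a$ at $1$ and scaling down. The converse follows from the monotonicity of eigenvalues. Finally, $\operatorname{tr}(aN)\ge\operatorname{tr}(bN)\ge\Pi_m(N)$.

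(b) The first claim holds because $\min(\sqrt\lambda,1)\ge\min(\lambda,1)$ and $\sqrt L\le L$. For the second, discard one zero eigenvalue of $\sigma$ and call the others $\sigma_1,\dots,\sigma_{n-1}$. If $k\sigma_i^2\ge1$ for at least $m$ indices, we are done. Otherwise this holds for exactly $m-s$ indices, with $s\ge1$. By (a), the remaining $s+k-1$ eigenvalues sum to at least $s$. By the Cauchy–Schwarz inequality, their contribution to $\sum_i\min(k\sigma_i^2,1)$ is at least $ks^2/(s+k-1)$. This is at least $s$, since $(k-1)(s-1)\ge0$. ∎

Let $\eta_1\ge\eta_2\ge\cdots$ be the eigenvalues of the quadratic form $M$ restricted to $p^\perp$. If $a\in\mathcal A_L$ and $ap=0$, then Lemma 2.1(a) gives $\operatorname{tr}(aM)\le L\sum_i\eta_i^+-\sum_{i\le m}\eta_i^-$. Matrices in $\mathcal B_L$ that are diagonal in an eigenbasis attain or approach this bound. With the convention $\infty\cdot0=0$, we conclude that
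$$F_L(p,M)=\frac12\sum_{i\le m}\eta_i^--\frac L2\sum_i\eta_i^+, \tag{2.2}$$
and that $\mathcal B_L$ may be replaced by $\mathcal A_L$ in (1.1). For finite $L$, the operator $F_L$ is continuous on $\{p\ne0\}$. For $L=\infty$,
$$F_\infty(p,M)=F_1(p,M)\ \text{ if }\eta_1<0,\qquad (F_\infty)_*(p,M)=-\infty\ \text{ if }\eta_1\ge0. \tag{2.3}$$

The value functions vanish off $K$ and increase with $K$ and $L$. They are multiplied by $c^2$ under a similarity of ratio $c$. If $K\subset\overline{B_R(0)}$, they are at most $R^2/m$, by Itô's formula for $|X|^2$. For $y\ne x$, the construction in [LSS25, Example 3.1] provides a law in $\mathcal P_y(\mathcal B_1)$ under which
$$|X(t)-x|^2=|y-x|^2+mt,\qquad t\ge0. \tag{2.4}$$
Consequently, the value functions are bounded away from zero on compact subsets of $\operatorname{int}K$.

In the absence of compactness, dynamic programming takes the following form.

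**Proposition 2.2.** *Let $(S,v)$ be $(\mathcal A_L,v_L)$ or $(\mathcal B_L,\underline v_L)$, where $L\in[1,\infty]$. Let $\mathrm P\in\mathcal P_x(S)$, and let $\theta$ be an almost surely finite stopping time of the coordinate filtration.*

*(a) If $\theta\le t\le\tau_K$ almost surely for a constant $t>0$, then $v(X(\theta))\ge t-\theta$ almost surely.*

*(b) If $X$ stays in $K$ on $[0,\theta]$ almost surely, then $v(x)\ge\mathrm P\text{-ess inf}\,\big(\theta+v_*(X(\theta))\big)$.*

**Proof.** By [NvH13, Theorem 4.3], for any Borel set $S$, not necessarily bounded or convex, $\mathcal P_0(S)$ is analytic and is stable under conditioning and measurable pasting at finite stopping times. In (a), almost every conditional law of $X(\theta+\cdot)$ therefore belongs to $\mathcal P_{X(\theta)}(S)$. It keeps the path in $K$ up to time $t-\theta$, which proves the claim.

In (b) we may assume that $\theta$ is bounded, by using $\theta\wedge T$ and letting $T\to\infty$. For $\delta>0$, the set
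$$\{(y,\mathrm Q)\in K\times\mathcal P_0(S):\ \tau_K(y+X)\ge v_*(y)-\delta\ \ \mathrm Q\text{-a.s.}\}$$
is analytic and projects onto $K$. The Jankov–von Neumann theorem yields a universally measurable selection. It agrees with a Borel map almost everywhere for the law of $X(\theta)$. Paste it to $\mathrm P$ at $\theta$ and let $\delta\downarrow0$. ∎

For $\delta>0$, write $K_\delta:=K+\overline{B_\delta(0)}$.

**Lemma 2.3.** *For finite $L$, the function $v_L$ is upper semicontinuous, the supremum defining it is attained, and $v_{L,K_\delta}\downarrow v_{L,K}$ as $\delta\downarrow0$.*

**Proof.** The semicontinuity and the weak compactness of $\mathcal P_x(\mathcal A_L)$ are [LSS25, Proposition 2.4 and Lemma 2.3]. Let $T:=\inf_\delta v_{L,K_\delta}(x)$; we may assume $T>0$. For $t<T$ and $\delta>0$, the laws in $\mathcal P_x(\mathcal A_L)$ that keep $X$ in $K_\delta$ on $[0,t]$ form a nonempty closed set. These sets decrease as $t\uparrow T$ and $\delta\downarrow0$. Under any law in their intersection, $\tau_K\ge T$ almost surely. ∎

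## 3. Viscosity solution property of the value functions

This section proves Theorem 1.1(a). We use the notion of solution from [LSS25, Definition 3.1], which remains meaningful for $L=\infty$.

**Definition 3.1.** Let $u:K\to\mathbb R$ be bounded.

(a) We call $u$ a *subsolution on $K$* if $(F_L)_*(\nabla\varphi(x),\nabla^2\varphi(x))\le1$ whenever $\varphi\in C^2(\mathbb R^n)$, the point $x$ maximizes $u^*-\varphi$ over $K$, and either $x\in\operatorname{int}K$ or $u^*(x)>0$.

(b) We call $u$ a *supersolution on $K$* if $F_L^*(\nabla\varphi(x),\nabla^2\varphi(x))\ge1$ whenever $\varphi\in C^2(\mathbb R^n)$, the point $x$ minimizes $u_*-\varphi$ over $K$, and either $x\in\operatorname{int}K$ or $u_*(x)<0$.

A function with both properties is a *viscosity solution on $K$ with zero boundary condition*.

As usual, local extrema may be used in place of global ones. Let $\mathcal U$ be the class of upper semicontinuous functions $u:\mathbb R^n\to[0,\infty)$ with bounded support. Call $u\in\mathcal U$ an *$L$-subsolution* if the inequality in (a) holds at every local maximum $x$ of $u-\varphi$ with $u(x)>0$.

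If $u$ is a subsolution on $K$, then $(u^*)^+$, extended by zero, is an $L$-subsolution. Conversely, an $L$-subsolution vanishing off $K$ is a subsolution on $K$. Indeed, at an interior point where it vanishes, a test function has a local minimum, so that $F_L\le0$ there.

For the rest of the section, $(S,v)$ is either of the pairs in Proposition 2.2.

### 3.1. Subsolution property of the value functions

To handle unbounded covariations, we normalize them by their trace. Let $\mathcal C_L$ consist of the pairs $(1/\operatorname{tr}a,\ a/\operatorname{tr}a)$ with $a\in\mathcal A_L$. If $L=\infty$, include also all pairs $(0,b)$ with $b\succeq0$ and $\operatorname{tr}b=1$. In either case $\mathcal C_L$ is compact.

For $u\in\mathcal U$, put $E_u:=\{(t,x):0<t\le u(x)\}$ and consider the following property, in which $\nabla$ acts on $x$ only.

**$(\mathrm S_L)$** Whenever a $C^2$ function $\Phi$ has a local maximum relative to $E_u$ at a point of $E_u$, some $(\rho,b)\in\mathcal C_L$ satisfies $\frac12\operatorname{tr}(b\nabla^2\Phi)\le\rho\,\partial_t\Phi$ at that point.

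It suffices to check strict local maxima, since we may subtract a quartic term from $\Phi$.

**Lemma 3.1.** *Let $u\in\mathcal U$ satisfy $(\mathrm S_L)$, and let $u-\varphi$ have a local maximum at a point $x$ with $u(x)>0$. Put $p:=\nabla\varphi(x)$ and $M:=\nabla^2\varphi(x)$. Then some $(\rho,b)\in\mathcal C_L$ satisfies*
$$bp=0,\qquad-\tfrac12\operatorname{tr}(bM)\le\rho. \tag{3.1}$$
*In particular, $u$ is an $L$-subsolution.*

**Proof.** Assume $\varphi(x)=u(x)$. For $\beta>0$, the function $(t-\varphi)+\beta(t-\varphi)^2$ has a local maximum on $E_u$ at $(u(x),x)$. Hence $-\frac12\operatorname{tr}(bM)+\beta p^\top bp\le\rho$ for some $(\rho,b)\in\mathcal C_L$. A limit point as $\beta\to\infty$ satisfies (3.1).

If $\rho>0$, then $b/\rho\in\mathcal A_L$ and $F_L(p,M)\le1$. If $\rho=0$, then $L=\infty$ and $\eta_1\ge0$, so (2.3) applies. ∎

**Lemma 3.2.** *The function $v^*$ satisfies $(\mathrm S_L)$.*

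**Proof.** Suppose that the property fails at a strict local maximum $(t_0,x_0)$, with $\Phi(t_0,x_0)=0$. By compactness of $\mathcal C_L$, there is a closed ball $U\subset\{t>0\}$ around this point on which
$$\tfrac12\operatorname{tr}(a\nabla^2\Phi)>\partial_t\Phi\quad\text{for all }a\in\mathcal A_L.$$
We may also assume that $\Phi\le-\delta<0$ on $E_{v^*}\cap\partial U$.

Since $t_0\le v^*(x_0)$, there is $(t,x)\in\operatorname{int}U$ with $t<v(x)$ and $\Phi(t,x)>-\delta$. Take $\mathrm P\in\mathcal P_x(S)$ with $\tau_K\ge t$ almost surely, and let $\theta<t$ be the first time $s$ at which $(t-s,X(s))\in\partial U$. Stopped at $\theta$, the process $\Phi(t-s,X(s))$ is a bounded submartingale. By Proposition 2.2(a), its terminal value is at most $-\delta$. This contradicts $\Phi(t,x)>-\delta$. ∎

### 3.2. Supersolution property of the value functions

As $v\ge0$, only interior points have to be considered. Let $v_*-\varphi$ have a local minimum at $x\in\operatorname{int}K$, which we may take to be strict and equal to zero. Put $p:=\nabla\varphi(x)$ and $M:=\nabla^2\varphi(x)$. We follow the two cases of [LSS25, Section 3.2]. In the first we rotate the control instead of perturbing its eigenvalues into $(1,L)$, so that $L=1$ is covered as well.

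**Case 1: $p\ne0$.** Suppose $F_L(p,M)<1$, and choose $a\in\mathcal B_L$ with $ap=0$ and $1+\frac12\operatorname{tr}(aM)>0$. On a small closed ball $U\subset\operatorname{int}K$ around $x$, choose orthogonal matrices $\mathsf O(y)$, continuous in $y$, with $\mathsf O(x)=I$ and $\mathsf O(y)p$ parallel to $\nabla\varphi(y)$. If $U$ is small enough, then $a(y):=\mathsf O(y)a\mathsf O(y)^\top\in\mathcal B_L$ satisfies
$$a(y)\nabla\varphi(y)=0,\qquad 1+\tfrac12\operatorname{tr}\big(a(y)\nabla^2\varphi(y)\big)\ge0,\qquad y\in U,$$
and $v_*\ge\varphi+\delta$ on $\partial U$ for some $\delta>0$.

Extend $\mathsf O$ to $\mathbb R^n$ by projecting onto $U$. The equation $\mathrm dX=\mathsf O(X)a^{1/2}\,\mathrm dW$ has bounded continuous coefficients, so it has a weak solution from each $y\in U$. The hitting time $\theta$ of $\partial U$ is almost surely finite, and Itô's formula gives $\theta+\varphi(X(\theta))\ge\varphi(y)$. Proposition 2.2(b) now yields $v\ge\varphi+\delta$ on $U$, contradicting $v_*(x)=\varphi(x)$. Thus $F_L(p,M)\ge1$.

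**Case 2: $p=0$.** Assume $x=0$. Take $\delta>0$ such that $M':=M-\delta I$ is nonsingular. Then $0$ is the unique minimizer of $v_*(y)-\frac12y^\top M'y$ over a small closed ball $U$ around $0$. Let $y_z$ minimize $v_*(y)-\frac12(y-z)^\top M'(y-z)$ over $U$, so that $y_z\to0$ as $z\to0$.

Suppose that $y_z=z$ for all small $z$. Then $|v_*(y)-v_*(z)|\le C|y-z|^2$ near $0$, so $v_*$ equals a constant $c$ on some $\overline{B_r(0)}\subset\operatorname{int}K$. By (2.4) and Proposition 2.2(b), $v(y)\ge c+(r^2-|y|^2)/m$ for $0<|y|<r$, a contradiction.

Hence $y_z\ne z$ along a sequence $z\to0$, and Case 1 gives $F_L(M'(y_z-z),M')\ge1$. Letting $z\to0$ and then $\delta\downarrow0$, we obtain $F_L^*(0,M)\ge1$. This completes the proof of Theorem 1.1(a). ∎

## 4. Uniqueness

For finite $L$, comparison is proved by multiplying the subsolution by a constant below one, which makes it strict. For $L=\infty$, this gains nothing where $\eta_1=0$. We instead turn an $\infty$-subsolution into an $L$-subsolution on a slightly larger set. The tool is a supremum over balls of variable radius, a device due to Caffarelli [Caf87].

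**Proposition 4.1.** *Let $K\subset\overline{B_R(0)}$, let $2m+1\le L<\infty$, and put $\varepsilon:=\sqrt{2m/L}$. For every $\infty$-subsolution $u$ vanishing off $K$, there is an $L$-subsolution that vanishes off $K_{\varepsilon R}$ and dominates $(1-\varepsilon^2)u$.*

**Proof.** Let $r(y):=\varepsilon(R^2+|y|^2)/(2R)$. On $K$,
$$\varepsilon R/2\le r\le\varepsilon R,\qquad|\nabla r|\le\varepsilon<1,\qquad\nabla^2r=(\varepsilon/R)I.$$
Define $\bar u(x):=\max\{u(y):y\in K,\ |x-y|\le r(y)\}$, with $\max\varnothing:=0$. Then $\bar u\in\mathcal U$, $\bar u\ge u$, and $\bar u$ vanishes off $K_{\varepsilon R}$.

Let $\varphi$ touch $\bar u$ from above at $x$, where $\bar u(x)=u(y)>0$ and $|x-y|\le r(y)$. Put $p:=\nabla\varphi(x)$ and $M:=\nabla^2\varphi(x)$. It suffices to prove
$$F_L(p,M)\le(1-\varepsilon^2)^{-1}, \tag{4.1}$$
since $(1-\varepsilon^2)\bar u$ is then the required function.

The restriction of $\varphi$ to $\overline{B_{r(y)}(y)}$ has a local minimum at $x$. If $p=0$, this forces $M\succeq0$, and (4.1) holds. Otherwise $x=y+r(y)e$ with $e:=-p/|p|$, and the second order condition along the sphere gives
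$$\eta_i\ge-\frac{|p|}{r(y)}\ge-\frac{2|p|}{\varepsilon R}\quad\text{for all }i. \tag{4.2}$$

The function $y'\mapsto\varphi(y'+r(y')e)$ touches $u$ from above at $y$. With $J:=I+e\nabla r(y)^\top$, its gradient and Hessian there are
$$q=J^\top p\ne0,\qquad M'=J^\top MJ-\frac{\varepsilon|p|}{R}I.$$
If $\xi\perp q$, then $J\xi\perp p$. The decomposition $\xi=J\xi-(\nabla r(y)^\top\xi)e$ is therefore orthogonal, and
$$(1-\varepsilon^2)|\xi|^2\le|J\xi|^2\le|\xi|^2. \tag{4.3}$$

Suppose first that $\xi^\top M'\xi\ge0$ for some unit vector $\xi\perp q$. Then $\eta_1\ge\varepsilon|p|/R$ by (4.3). Together with (2.2) and (4.2), this gives
$$2F_L(p,M)\le\frac{2m|p|}{\varepsilon R}-\frac{L\varepsilon|p|}{R}=0.$$

In the remaining case, $M'$ is negative definite on $q^\perp$. This is an open condition, so $F_1(q,M')=(F_\infty)_*(q,M')\le1$. Hence there is an orthogonal projection $P$ of rank $m$ with $Pq=0$ and $-\frac12\operatorname{tr}(PM')\le1$. Put $a:=JPJ^\top/(1-\varepsilon^2)$. By (4.3), it has $m$ nonzero eigenvalues, all between $1$ and $(1-\varepsilon^2)^{-1}=L/(L-2m)\le L$. Thus $a\in\mathcal B_L$. Moreover, $ap=0$ and $-\frac12\operatorname{tr}(aM)\le(1-\varepsilon^2)^{-1}$, which proves (4.1). ∎

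**Theorem 4.2 (Comparison Principle).** *Let $L\in[1,\infty]$, and let $K,K'$ be compact with $K\subset\operatorname{int}K'$. If $u$ is an $L$-subsolution vanishing off $K$ and $w$ is a lower semicontinuous supersolution of (1.1) on $K'$, then $u\le w$ on $K$.*

**Proof.** For finite $L$ this is [LSS25, Theorem 4.2(b)]. Let $L=\infty$. For finite $L'$ we have $F_{L'}\ge F_\infty$, so $w$ is also a supersolution for $F_{L'}$. If $L'$ is large and $\varepsilon:=\sqrt{2m/L'}$, then $K_{\varepsilon R}\subset\operatorname{int}K'$. Proposition 4.1 and the finite case give $(1-\varepsilon^2)u\le w$ on $K$. Now let $L'\to\infty$. ∎

**Corollary 4.3.** *Let $K\subset\overline{B_R(0)}$ be compact, let $L$ be finite, and let $u\in\mathcal U$ vanish off $K$.*

*(a) If $u$ is an $L$-subsolution, then $u\le v_{L,K}$.*

*(b) If $u$ is an $\infty$-subsolution and $L\ge2m+1$, then $(1-2m/L)\,u\le v_{L,K_\delta}$ with $\delta=R\sqrt{2m/L}$.*

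**Proof.** For (a), Theorems 1.1(a) and 4.2 give $u\le v_{L,K_\delta}$ for every $\delta>0$, and Lemma 2.3 applies. Part (b) follows from (a) and Proposition 4.1. ∎

**Proof of Theorem 1.1(b).** Let $u$ be a subsolution and $w$ a supersolution on $K$, and let $c_\iota$ be the ratio of $T_\iota$. We have $F_L(c\mathsf Op,\mathsf OM\mathsf O^\top)=F_L(p,M)$ for $c>0$ and orthogonal $\mathsf O$. Hence $c_\iota^2\,w_*\circ T_\iota^{-1}$ is a supersolution on $T_\iota(K)$, and Theorem 4.2 yields
$$u^*\le c_\iota^2\,w_*\circ T_\iota^{-1}\quad\text{on }K. \tag{4.4}$$
Letting $\iota\downarrow1$, we get
$$u^*\le w^*\quad\text{on }K. \tag{4.5}$$
Thus all viscosity solutions have the same upper semicontinuous envelope.

It remains to see that $v_L^*$ is itself a supersolution. If $y\in\operatorname{int}K$ and $\iota$ is close to $1$, then (4.4) gives $v_L^*(T_\iota y)\le c_\iota^2(v_L)_*(y)$. Consequently, $(v_L^*)_*=(v_L)_*$ on $\operatorname{int}K$. Since $v_L^*\ge0$, the claim follows from Theorem 1.1(a). ∎

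## 5. The value functions on convex bodies

For $u\in\mathcal U$, define the quasi-concave envelope
$$\hat u(x):=\sup\{t>0:\ x\in\operatorname{conv}\{u\ge t\}\},\qquad\sup\varnothing:=0.$$
By Carathéodory's theorem and compactness, $\{\hat u\ge t\}=\operatorname{conv}\{u\ge t\}$ for $t>0$. In particular, $\hat u\in\mathcal U$.

The next lemma lets us treat boundary points by passing to a face of $K$.

**Lemma 5.1.** *Let $u\in\mathcal U$ satisfy $(\mathrm S_L)$ and vanish on $\{\ell<0\}$, where $\ell$ is affine. Then $u\mathbf 1_{\{\ell=0\}}$ satisfies $(\mathrm S_L)$.*

**Proof.** Let $(t,x)$ be the unique maximizer of $\Phi$ over $E_u\cap\{\ell=0\}\cap U$, where $U\subset(0,\infty)\times\mathbb R^n$ is a closed ball around $(t,x)$. Maximizers of $\Phi-j\ell$ over the compact set $E_u\cap U$ converge to $(t,x)$ as $j\to\infty$. Subtracting $j\ell$ changes neither $\partial_t\Phi$ nor $\nabla^2\Phi$. We conclude by the compactness of $\mathcal C_L$. ∎

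**Proof of Theorem 1.1(c).** Fix $x\in K$. By intersecting $K$ successively with supporting hyperplanes at $x$, we reach a face $K'$ that contains $x$ in its relative interior. By Lemmas 3.2 and 5.1, $u:=v_L^*\mathbf 1_{K'}$ satisfies $(\mathrm S_L)$.

Let $V\supset K'$ be an affine subspace of dimension $\max(\dim K',m)$. We may add $\beta\operatorname{dist}(\cdot,V)^2$ to any test function and let $\beta\to\infty$. This shows that the matrix $b$ in $(\mathrm S_L)$, and hence in (3.1), can be taken with range parallel to $V$.

Suppose $\dim K'\le m$. We claim that $u\equiv0$. If not, pick $y\in V\setminus K'$. For small $\delta>0$, the function $u+\delta|\cdot-y|^2$ attains its maximum over $K'$ at a point where $u>0$. In (3.1) we then have $M=-2\delta I$, so $\rho\ge\delta$ and $b/\rho\in\mathcal A_L$. But $p\neq0$ is parallel to $V$ and $bp=0$, so $b$ has rank less than $m$. This contradicts Lemma 2.1(a). Thus $v_L^*(x)=0$ for every $L$, and the assertions about $x$ are trivial.

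Suppose $\dim K'>m$. Then $u$ is an $L$-subsolution in the Euclidean space $V$, with the same $m$. For $c>1$, apply Theorem 4.2 in $V$, using the lower envelope of $\underline v_L$ for the set $x+c(K'-x)$ as the supersolution. This gives
$$v_L^*(x)=u(x)\le c^2\,\underline v_{L,K'}(x)\le c^2\,\underline v_{L,K}(x).$$
Letting $c\downarrow1$ shows that $\underline v_L(x)=v_L(x)=v_L^*(x)$.

Next, let $r$ be the distance from $x$ to the relative boundary of $K'$, and let $R:=\operatorname{diam}K$. The $\delta$-neighborhood of $K'$ in $V$ lies in $x+(1+\delta/r)(K'-x)$. Corollary 4.3(b), applied in $V$ to $v_\infty^*\mathbf 1_{K'}$, therefore yields
$$\Big(1-\frac{2m}L\Big)v_\infty(x)\le\Big(1+\frac Rr\sqrt{\frac{2m}L}\Big)^2v_L(x),\qquad 2m+1\le L<\infty.$$
This is the asserted rate.

Finally, we show that $\hat v_\infty$ is an $\infty$-subsolution. Let $\varphi$ touch it from above at $x$, where $t:=\hat v_\infty(x)>0$. If $v_\infty(x)=t$, then $\varphi$ also touches $v_\infty$, and the subsolution inequality holds. Otherwise $x$ is the midpoint of a nontrivial segment in $\{\hat v_\infty\ge t\}$. Along this segment $\varphi$ has a local minimum at $x$, so $\eta_1\ge0$ and (2.3) applies. Since $\hat v_\infty$ vanishes off $K$, (4.5) gives $\hat v_\infty\le v_\infty$. Hence $v_\infty$ is quasi-concave. ∎

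## 6. Dependence on the upper bound

### 6.1. The upper estimate

Theorem 1.2(a) rests on the next proposition. Passing to an envelope in a viscosity inequality is an idea of Alvarez, Lasry and Lions [ALL97]. Here the inequality is preserved only up to a constant, which we find by coupling optimal martingales in two ways.

**Proposition 6.1.** *Let $K$ be compact and $L$ finite. Then $\hat v_L/\gamma$ is a $1$-subsolution.*

**Proof.** Write $v:=v_L$ and $g(t,y):=((t-v(y))^+)^2$. For a probability measure $\pi$ on $K$, denote its barycenter by $\bar\pi$. Define
$$D(t,x):=\min_\pi\Big\{|x-\bar\pi|^2+\int g(t,y)\,\pi(\mathrm dy)\Big\}. \tag{6.1}$$
The minimum is attained because $v$ is upper semicontinuous. The function $D$ is nondecreasing in $t$ and convex in $x$. Moreover, $D-t^2-|x|^2$ is an infimum of concave functions of $(t,x)$. Thus $D$ is continuous and, by Alexandrov's theorem, has a second order expansion almost everywhere. Its zero set in $\{t>0\}$ is $E_{\hat v}$.

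We first prove that
$$\tfrac12\big(1-D/t^2\big)^2\,\Pi_m(\nabla^2D)\le\gamma\,\partial_tD\quad\text{a.e. on }\{t>0,\ D<t^2\}. \tag{6.2}$$
Fix a point $(t,x)$ of this set at which the expansion exists, and write
$$\tau:=\partial_tD(t,x)\ge0,\qquad q:=\nabla D(t,x),\qquad N:=\nabla^2D(t,x)\succeq0.$$
If $q=0$, then $x$ belongs to the convex set of minimizers of $D(t,\cdot)$. The boundary of that set is Lebesgue null, and $N=0$ in its interior. We may therefore assume $q\ne0$.

*Step 1: an infinitesimal inequality.* Let $Y$ be a continuous martingale started at $0$ whose covariation density lies in a compact set $S$. Suppose that, for some $s_0>0$,
$$D(t-s,x+Y(s))\le D(t,x),\qquad 0\le s\le s_0. \tag{6.3}$$
We claim that some $a\in S$ satisfies $aq=0$ and $\frac12\operatorname{tr}(aN)\le\tau$.

If not, compactness provides $\beta,\delta>0$ such that
$$\tfrac12\operatorname{tr}\big(a(N-2\delta I)\big)+\beta q^\top aq>\tau,\qquad a\in S.$$
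Let $\Psi(s,y)$ be the second order Taylor polynomial of $D(t-s,x+y)-D(t,x)$ at the origin, minus $\delta(s^2+|y|^2)$. Until $(s,Y(s))$ leaves a small neighborhood of the origin, the process $(\Psi+\beta\Psi^2)(s,Y(s))$ is nonpositive by (6.3). It also starts at zero and has strictly positive drift. Taking expectations gives a contradiction.

*Step 2: the atoms of a minimizer.* By Carathéodory's theorem, (6.1) has a finitely supported minimizer. Choose one with the fewest atoms, $\pi=\sum_{i=1}^j\pi_i\delta_{y_i}$. The points $y_i$ are affinely independent. Otherwise we could move the weights in both directions along an affine dependence. The barycenter would stay fixed, the cost would be affine and hence constant, and an atom could be removed.

For small $c_1,\dots,c_j$ with zero sum, the weights $\pi_i\pm c_i$ show that
$$D\Big(t,x+\sum_i c_iy_i\Big)+D\Big(t,x-\sum_i c_iy_i\Big)\le2D(t,x).$$
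So $N$ vanishes on a subspace of dimension $j-1$. If $j>m$, then $\Pi_m(N)=0$ and (6.2) holds. From now on, assume $j\le m$.

Call $y_i$ *active* if $v(y_i)>0$, and let $\alpha$ be the total weight of the active atoms. Since $g(t,y_i)=t^2$ at the others,
$$\alpha\ge1-D(t,x)/t^2>0.$$
For active $y_i$, let $X^i$ have an optimal law in $\mathcal P_{y_i}(\mathcal A_L)$. For inactive $y_i$, let $X^i\equiv y_i$. Let $s_0$ be the least value of $v$ at an active atom. By Proposition 2.2(a), for each $s\le s_0$ we have almost surely
$$X^i(s)\in K,\qquad g(t-s,X^i(s))\le g(t,y_i),\qquad i=1,\dots,j. \tag{6.4}$$

*Step 3: the factor $m$.* Take the $X^i$ independent and put $Y:=\sum_i\pi_i(X^i-y_i)$. Using $\sum_i\pi_i\delta_{X^i(s)}$ as a competitor in (6.1), we obtain (6.3) from (6.4). By convexity of $\mathcal A_L$, the covariation density of $Y$ lies in $c\mathcal A_L$, where
$$c:=\sum_{y_i\text{ active}}\pi_i^2\ge\alpha^2/m.$$
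Step 1 and (2.1) give $\frac12\alpha^2\,\Pi_m(N)\le m\tau$.

*Step 4: the factor $k$.* Let $\tilde X$ choose $y_i$ with probability $\pi_i$ at time zero and then follow $X^i$. On an extension of the probability space,
$$\tilde X(s)=\tilde X(0)+\int_0^sa(r)^{1/2}\,\mathrm dW(r).$$
Here $a$ is the covariation density of $\tilde X$, and $W$ is a Brownian motion in the extended filtration. In particular, $W$ is independent of $\tilde X(0)$.

Let $(\mathcal G_s)$ be the filtration of $W$, and put
$$Y(s):=\mathbb E[\tilde X(s)\mid\mathcal G_s]-\bar\pi=\int_0^s\mathbb E\big[a(r)^{1/2}\mid\mathcal G_r\big]\,\mathrm dW(r).$$
The second equality is the standard filtering identity; it follows by testing both sides against Itô integrals of $(\mathcal G_r)$-adapted integrands. The conditional law of $\tilde X(s)$ given $\mathcal G_s$ has barycenter $\bar\pi+Y(s)$. By (6.4) and independence, it integrates $g(t-s,\cdot)$ to at most $\int g(t,\cdot)\,\mathrm d\pi$. So (6.3) holds again.

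The event that $\tilde X(0)$ is active has probability $\alpha$ and is independent of $W$. On it, $a^{1/2}\in\mathcal A_L$ by Lemma 2.1(b), and off it $a=0$. The integrand of $Y$ therefore lies in $\alpha\mathcal A_L$. Apply Step 1 with $S=\{\alpha^2\sigma^2:\sigma\in\mathcal A_L\}$. We find $\sigma\in\mathcal A_L$ such that
$$\sigma^2q=0,\qquad\tfrac12\alpha^2\operatorname{tr}(\sigma^2N)\le\tau.$$
As $q\ne0$, the matrix $\sigma$ is singular. Lemma 2.1(b) and (2.1) give $\frac12\alpha^2\,\Pi_m(N)\le k\tau$. Together with Step 3, this proves (6.2).

*Step 5: conclusion.* Let $\Phi\in C^2$ have a strict local maximum on $E_{\hat v}$ at $(t_0,x_0)$. For large $\Lambda$, the locally semiconvex function $\Phi-\Lambda D$ has a local maximizer $(t_\Lambda,x_\Lambda)$, and these points can be chosen to converge to $(t_0,x_0)$.

Make this maximum strict by subtracting a quartic term. Jensen's lemma [CIL92, Lemma A.3] states that the nearby maximizers of small linear perturbations of such a function form a set of positive measure. Hence there are points tending to $(t_\Lambda,x_\Lambda)$ at which (6.2) holds and
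$$\nabla^2\Phi\preceq\Lambda\nabla^2D+o(1)I,\qquad\partial_t\Phi=\Lambda\,\partial_tD+o(1).$$
Pass to the limit along these points, and then let $\Lambda\to\infty$. Since $\Pi_m$ is monotone and $D(t_0,x_0)=0$, we obtain
$$\tfrac12\Pi_m(\nabla^2\Phi)\le\gamma\,\partial_t\Phi\quad\text{at }(t_0,x_0).$$
Now $\Pi_m(\nabla^2\Phi)=\operatorname{tr}(P\nabla^2\Phi)$ for an orthogonal projection $P$ of rank $m$, and $(1/m,P/m)\in\mathcal C_1$. After rescaling $t$, this says that $\hat v/\gamma$ satisfies $(\mathrm S_1)$. Lemma 3.1 finishes the proof. ∎

**Proof of Theorem 1.2(a).** The first inequality holds because $\mathcal A_1\subset\mathcal A_L$. As $K$ is convex, $\hat v_L$ vanishes off $K$. For finite $L$, Proposition 6.1 and Corollary 4.3(a) give $v_L\le\hat v_L\le\gamma v_1$. The case $L=\infty$ follows from Theorem 1.1(c). ∎

### 6.2. Sharpness

Our lower bounds come from local barriers.

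**Lemma 6.2.** *Let $L$ be finite, let $U$ be an open ball centered at $x^0\in\partial K$, and let $\varphi$ be continuous on $K\cap\overline U$ with $\varphi(x^0)=0$. Assume that $\{\varphi\ge0\}\setminus\{x^0\}\subset\operatorname{int}K$. Assume also that on $\{\varphi>0\}\cap U$ the function $\varphi$ is $C^2$, with $\nabla\varphi\ne0$ and $F_L(\nabla\varphi,\nabla^2\varphi)\le1$. Then $v_L\ge\varphi$ on $K$ near $x^0$.*

**Proof.** Choose $\delta>0$ with $(v_L)_*\ge2\delta$ on the compact set $\{\varphi\ge0\}\cap\partial U$. Take a smooth function $\chi<2\delta$ with $0<\chi'\le1$ and $\chi(s)=s$ for $s\le\delta$, and let $c\in(0,1)$.

A negative minimum of $(v_L)_*-c\chi(\varphi)$ over $\{\varphi\ge0\}$ would be attained in $\{\varphi>0\}\cap U$. There the test function $c\chi(\varphi)$ has nonzero gradient, and $F_L^*$ takes the value $c\chi'(\varphi)F_L(\nabla\varphi,\nabla^2\varphi)<1$ on it. This contradicts the supersolution property. Hence $v_L\ge c\chi(\varphi)$ on $\{\varphi\ge0\}$, and we let $c\uparrow1$. ∎

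**Proof of Theorem 1.2(b).** Here $\gamma\ge2$. Write points of $\mathbb R^n$ as $x=(z,y)\in\mathbb R^{m-1}\times\mathbb R^{k+1}$.

Since $\gamma\le m$, there are $\nu_1,\dots,\nu_\gamma\in\mathbb R^{m-1}$ with $\nu_i^\top\nu_j=\mathbf 1_{\{i=j\}}-1/\gamma$. They are the vertices of a regular simplex and sum to zero. Put $\nu_i:=0$ for $\gamma<i\le k+1$; since $\gamma\le k$, this includes $i=k+1$. Define
$$Z_0:=\{z:\ |z|<\gamma,\ 1+\nu_i^\top z>0\text{ for all }i\},\qquad\psi(z,y):=1-\sum_{i=1}^{k+1}\frac{y_i^2}{1+\nu_i^\top z}.$$
The function $\psi$ is concave on $Z_0\times\mathbb R^{k+1}$. Hence the closure $K$ of $\{(z,y):z\in Z_0,\ \psi(z,y)>0\}$ is a convex body.

For $z\in Z_0$ and $h\in[0,1)$, let
$$x(z,h):=\big(z,\sqrt{1-h}\,e_{k+1}\big),\qquad x_h:=x(0,h),$$
so that $\psi(x(z,h))=h$. Put $G(z):=\max_i\nu_i^\top z$. This function is nonnegative, convex and $1$-Lipschitz.

Fix a finite $L$. For a standard Brownian motion $W$ in $\mathbb R^{m-1}$, set
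$$G_s(z):=\mathbb E\big[G(z+\sqrt L\,W(s))\big],\qquad H(t,z):=\int_0^tG_s(z)\,\mathrm ds.$$
The vector $(\nu_i^\top W(1))_{i\le\gamma}$ is distributed like $\gamma$ independent standard normal variables minus their average. Therefore
$$H(t,0)=\tfrac23c_\gamma\sqrt L\,t^{3/2}.$$
Below, $C$ denotes constants that depend only on $n$ and $L$.

*Step 1: the upper bound for $v_L(x_h)$.* Split $a\in\mathcal A_L$ into blocks according to $(z,y)$, and put $\epsilon:=\operatorname{tr}a_{yy}-1$. With $b$ as in Lemma 2.1(a),
$$\epsilon=\operatorname{tr}(I-b)_{zz}+\operatorname{tr}(a-b)_{yy}\ge0,\qquad a_{zy}=(a-b)_{zy}-(I-b)_{zy}.$$
Both $I-b$ and $a-b$ are positive semidefinite with norm at most $L$, so $|a_{zy}|\le C\sqrt\epsilon$. Also $\epsilon\le C\sqrt\epsilon$.

Because $1/(1+s)\ge1-s$ for $s>-1$, the polynomial $f(z,y):=\sum_i(1-\nu_i^\top z)y_i^2$ is at most $1$ on $K$. With $y':=(y_1,\dots,y_\gamma)$,
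$$
\begin{aligned}
\tfrac12\operatorname{tr}(a\nabla^2f)&\ge(1+\epsilon)(1-G(z))-C|y'|\sqrt\epsilon\\
&\ge1-G(z)+\epsilon-C(|z|+|y'|)\sqrt\epsilon\\
&\ge1-G(z)-C(|z|^2+|y'|^2).
\end{aligned}
$$

Let $X=(Z,Y)$ have an optimal law started at $x_h$. Then $\mathbb E[|Z(s)|^2+|Y'(s)|^2]\le Cs$. As the functions $G_s$ are convex and $a_{zz}\preceq LI$, the process $r\mapsto G_{s-r}(Z(r))$ is a supermartingale. Hence $\mathbb E[G(Z(s))]\le G_s(0)$. Since $f(x_h)=1-h$, Itô's formula for $f$ gives
$$t\le h+H(t,0)+Ct^2\quad\text{for all }0\le t\le v_L(x_h).$$
For small $h$ this fails at $t=2h$, so $v_L(x_h)<2h$. Taking $t=v_L(x_h)$, we obtain first $v_L(x_h)\le h+Ch^{3/2}$ and then
$$v_L(x_h)\le h+H(h,0)+Ch^2.$$

*Step 2: the lower bound for $v_L(x_h)$.* Standard heat kernel estimates show that $H$ is $C^2$ for $t>0$, with
$$
\begin{gathered}
\partial_tH=G+\tfrac L2\Delta H,\qquad0\le\partial_tH\le|z|+C\sqrt t,\\
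|\nabla H|\le t,\qquad|\nabla\partial_tH|\le1,\qquad|\nabla^2H|\le C\sqrt t,\qquad|\partial_t^2H|\le C/\sqrt t .
\end{gathered} \tag{6.5}
$$
Put $\xi:=x-x_0$. For constants $A,B>0$ to be chosen, define
$$\Theta(t,x):=t+H(t,z)-At^2-Bt|\xi|^2-|\xi|^4,\qquad\varphi(x):=\Theta(\psi(x),x).$$
We work in $K$ near $x_0$, where $0\le\psi\le C|\xi|$. The neighborhood may depend on $A$ and $B$, but the constants $C$ do not. On $\{\varphi\ge0\}$ we have $|\xi|^4\le2\psi$, which gives the inclusion required in Lemma 6.2.

Consider a point where $\varphi>0$. There $\nabla\varphi=\omega\nabla\psi+\zeta$, with
$$\omega:=\partial_t\Theta=1+\partial_tH-2A\psi-B|\xi|^2\in[\tfrac12,2],\qquad\zeta:=\nabla_x\Theta,\qquad|\zeta|\le2\psi+4|\xi|^3.$$
As $\nabla\psi(x_0)=(0,-2e_{k+1})$, the gradient $\nabla\varphi$ is nonzero and makes an angle of at most $C|\xi|$ with the last coordinate axis.

Choose $i\le\gamma$ with $\nu_i^\top z=G(z)$. Let $a_0$ be the diagonal matrix with entry $L$ in each $z$-coordinate, entry $1$ in the coordinate $y_i$, and zeros elsewhere. Choose an orthogonal $\mathsf O$ with $|\mathsf O-I|\le C|\xi|$ such that $a:=\mathsf Oa_0\mathsf O^\top\in\mathcal B_L$ annihilates $\nabla\varphi$. We estimate $-\frac12\operatorname{tr}(a\nabla^2\varphi)$ using
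$$\nabla^2\varphi=\omega\nabla^2\psi+\nabla_x^2\Theta+\Big[\partial_t^2\Theta\,\nabla\psi\nabla\psi^\top+\nabla\psi\,(\nabla_x\partial_t\Theta)^\top+(\nabla_x\partial_t\Theta)\nabla\psi^\top\Big]. \tag{6.6}$$

For the first term, let $Q$ be the projection onto the $y$-coordinates. Then $-\frac12\nabla^2\psi=Q+O(|\xi|)$, and the $zz$-block of this matrix is $O(|\xi|^2)$. Since $a_0$ commutes with $Q$ and $\mathsf O-I$ is skew-symmetric up to $O(|\xi|^2)$, we have $\operatorname{tr}((a-a_0)Q)=O(|\xi|^2)$. Hence
$$-\tfrac12\operatorname{tr}(a\nabla^2\psi)=\frac1{1+G}+O(|\xi|^2)\le1-G+C|\xi|^2.$$
Multiply by $\omega$, and use $0\le G\le\frac12$ and $0\le\partial_tH\le1$. The first term in (6.6) thus contributes at most
$$1+\partial_tH-G+C|\xi|^2-A\psi-\tfrac B2|\xi|^2.$$

By (6.5), the second term contributes at most
$$-\tfrac L2\Delta H+C|\xi|\sqrt\psi+nLB\psi+C|\xi|^2.$$

For the bracket, note that $a\nabla\psi=-a\zeta/\omega$. Near $x_0$ we also have $|\partial_t^2\Theta|\le C\psi^{-1/2}$ and $|\nabla_x\partial_t\Theta|\le2$. The bracket therefore contributes at most
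$$C\big(\psi^{-1/2}|\zeta|^2+|\zeta|\big)\le C(\psi+|\xi|^2),$$
where we used $|\xi|^4\le2\psi$.

Adding the three bounds and using the equation in (6.5), we arrive at
$$F_L(\nabla\varphi,\nabla^2\varphi)\le1+\big(C-\tfrac B2\big)|\xi|^2+(C+nLB-A)\psi.$$
The choice $B=2C$ and $A=C+nLB$ makes the right-hand side equal to $1$. Since $|x_h-x_0|\le h$, Lemma 6.2 yields
$$v_L(x_h)\ge\varphi(x_h)=h+H(h,0)+O(h^2).$$
This proves the first expansion in (1.3).

*Step 3: the value $v_\infty(x_h)$.* For $z\in Z_0$, consider the boundary point $x(z,0)$. There $\nabla\psi=(0,-2e_{k+1})$. The matrix $-\frac12\nabla^2\psi$ is diagonal, with zeros in the $z$-coordinates and entries $1/(1+\nu_i^\top z)$ in the $y$-coordinates. By (2.2),
$$F_1(\nabla\psi,\nabla^2\psi)=\frac1{1+G(z)}\quad\text{at }x(z,0).$$
For $0<c<1+G(z)$, Lemma 6.2 therefore applies to $c\psi-|\cdot-x(z,0)|^4$. It shows that
$$\liminf_{h\downarrow0}\frac{v_1(x(z,h))}h\ge1+G(z).$$

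For $\kappa\in(0,1)$, the points $z^i:=\kappa\gamma\nu_i$, $i\le\gamma$, lie in $Z_0$ and satisfy $G(z^i)=\kappa(\gamma-1)$. Moreover, $x_h$ is the average of the points $x(z^i,h)$. Since $v_\infty$ is quasi-concave and dominates $v_1$,
$$\liminf_{h\downarrow0}\frac{v_\infty(x_h)}h\ge1+\kappa(\gamma-1).$$
Let $\kappa\uparrow1$. The matching upper bound follows from $v_\infty\le\gamma v_1$ and Step 1. ∎

**Remark 6.1.** (a) The conjecture also fails for polytopes, and the constant in (1.2) remains optimal for them. Indeed, for $c>1$ there is a polytope $K'$ with $K\subset K'\subset x_h+c(K-x_h)$. Then $v_{L,K}(x_h)\le v_{L,K'}(x_h)\le c^2v_{L,K}(x_h)$ for all $L$.

(b) If $k=n-1$, then $v_\infty=v_1$ on every compact set. In this case $\mathcal A_\infty=\{a\succeq0:\operatorname{tr}a\ge1\}$. The time change to unit trace, which is the normalization of [LR24], produces a law in $\mathcal P_x(\mathcal A_1)$ and can only delay the exit.

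(c) If $k\le n-2$, convexity cannot be dropped from (1.2), whatever the constant. Given a finite $L$ and $\delta>0$, consider
$$K:=\{(z,y)\in[-1,1]\times\mathbb R^{n-1}:\ |y|^2\le\delta+z^2/(2L)\}.$$
Under an optimal law from $0$, with $t=v_L(0)$, (2.1) gives $t\le\mathbb E|Y(t)|^2\le\delta+t/2$. Thus $v_L(0)\le2\delta$.

On the other hand, $v_\infty(\pm\frac12,0)\ge c$ for some $c>0$ independent of $\delta$. Let $\Sigma$ be the segment joining these two points. By the argument at the end of Section 5, $\max(v_\infty^*,c\mathbf 1_\Sigma)$ is an $\infty$-subsolution. Since $K\subset\operatorname{int}(\lambda K)$ for $\lambda>1$, Theorem 4.2 gives $c\le\lambda^2v_\infty(0)$. Hence $v_\infty(0)/v_L(0)\ge c/(2\delta)$, which is unbounded as $\delta\downarrow0$.
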